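# A Hard Edge and Microscopic Barriers at Marginal Critical Points of Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study critical points of fixed index in spherical spin glasses, sampled from the Kac–Rice (annealed) ensemble with counting or Eyring–Kramers weights. We assume that the Kac–Rice exponent pushes the Hessian shift into the semicircle. This holds for a typical local minimum of every finite mixture without external field that contains a degree at least three, and at every energy above the threshold of a non-pure mixture. We prove that the shift stops at distance of order $N^{-1/2}$ from the spectral edge, and that the unstable eigenvalues concentrate on the same scale. The lowest stable eigenvalues have order $1/N$ and converge to the hard-edge process of real Wishart matrices. For local minima, $N$ times the energy barrier converges in law to the mountain-pass value of an explicit random polynomial in infinitely many variables. In non-pure mixtures a barrier of order $1/N$ separates the minimum from extensively lower energies. Quenched versions of these limits are not proved.

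## 1. Introduction

At a critical point of a spherical spin glass, the normalized Hessian is a GOE matrix minus a scalar shift $t$. The Kac–Rice formula turns a weighted count of critical points into an optimization over $t$. Badiei Khuzani [BK] applies this to the sum of Eyring–Kramers weights over index-one saddles. He observes that for $\xi(x)=0.9x^4+0.1x^{12}$ the optimal shift is $t\approx-1.9485$, inside the semicircle support $[-2,2]$.

A GOE matrix with this shift has order $N$ negative eigenvalues, so the saddles in the sum cannot follow the optimizer. What do they look like instead?

This paper answers that question down to individual eigenvalues. The same conflict between the shift and the index occurs for the most numerous local minima, including those of the pure $p$-spin model. For these minima the answer also determines the depth of the well.

**Contributions.** All results concern the Kac–Rice ensembles of Section 2, under the assumption $s>0$ made there.

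- We locate the shift and the unstable eigenvalues to first order (Theorem 1). We prove that the stable spectrum begins with a Bessel hard edge (Theorem 2). The proof rests on a Stein identity for the corners of the inverse Hessian.
- We find the limit law of the barrier around a local minimum, which has order $1/N$ (Theorem 3).
- We show that the conductance exponent of [BK] is strictly too large in this regime, by at least an explicit amount (Corollary 5).

### 1.1. Related work

**Landscape complexity.** Annealed counts of fixed-index critical points are due to [ABC] for pure models and to [AB] for mixtures. The second-moment results [Su, AG] concern energies strictly below the threshold. Fyodorov and Nadal [FN] and Fyodorov [Fy] relate the mean number of minima to the law of the extreme GOE eigenvalue. For minima, the $N^{-1/2}$ displacement of the shift is implicit in their asymptotics. Yamada and Vilenkin [YV] study the lowest Hessian eigenvalues at minima by corrected saddle-point calculations and simulation. These works anticipate the scales found here. We know of no earlier limit theorem for the eigenvalues or the barrier.

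**Hard edges.** Dean and Majumdar [DM] compute the density of a Gaussian ensemble pressed against a wall. Hard-edge limits are proved in [RR] for Laguerre ensembles and in [RW] for a class of fixed potentials. In our problem the macroscopic density is the semicircle, and the strength of the hard edge vanishes with $N$. The meeting of soft and hard edges is analyzed for unitary ensembles in [CK].

We borrow two methods. Combining loop equations with a Poincaré inequality is standard [PS]. Recovering extreme eigenvalues from matrix corners is due to Olshanski and Vershik [OV]; see [As] for inverse Wishart matrices.

**Barriers.** The physics paper [RBC] computes the saddles near a deep minimum. Close pairs of minima and saddles were predicted for the Ising TAP free energy in [ABM]. From a two-point complexity calculation, Kent-Dobias [KD] concludes that typical marginal minima away from the threshold are separated by extensive barriers. Theorem 3 shows that Kac–Rice-typical minima above the threshold are nevertheless not enclosed by such barriers.

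## 2. Notation and landscape preliminaries

### 2.1. The model

Let $\xi(x)=\sum_{p\in P}\gamma_p^2x^p$, where $P\subset\{2,3,\dots\}$ is finite, $\max P\ge3$, all $\gamma_p\neq0$, and $\xi(1)=1$. Let $H_N$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance $N\xi(\langle\sigma,\sigma'\rangle/N)$, restricted to the sphere of radius $\sqrt N$. Put $n=N-1$, $\xi_j=\xi^{(j)}(1)$, and
$$v^2=\xi_1+\xi_2-\xi_1^2,\qquad w=\xi_3+\xi_2-\xi_2^2/\xi_1 .$$
By Cauchy–Schwarz, $v^2$ and $w$ are nonnegative and vanish exactly for pure models.

At a critical point $z$, write
$$Q=\frac{\operatorname{Hess}H_N(z)}{\sqrt{\xi_2}},\qquad t=\frac{\langle z,\nabla H_N(z)\rangle}{N\sqrt{\xi_2}},\qquad W=Q+tI,$$
where $\nabla$ is the ambient gradient. The eigenvalues of $Q$ are $\lambda_1<\dots<\lambda_n$. If the index is $k$, set $\alpha_j=|\lambda_j|$ for $j\le k$.

### 2.2. Kac–Rice ensembles and the standing assumption

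We use two weights, each with associated exponents $(r,\nu)$.

- The *counting weight* is $\mathsf w(z)=\mathbf 1\{\operatorname{ind}Q=k\}$ for a fixed $k\ge0$. Here $(r,\nu)=(1,0)$.
- The *Eyring–Kramers weight* is $\mathsf w(z)=\mathbf 1\{\operatorname{ind}Q=1\}\,\alpha_1|\det Q|^{-1/2}$. Here $k=1$ and $(r,\nu)=(\frac12,1)$.

For $\beta\ge0$, the *canonical ensemble* $\mathbf P$ is defined by
$$\mathbf E F=\frac{\mathbb E\sum_z e^{-\beta H_N(z)}\mathsf w(z)F(H_N,z)}{\mathbb E\sum_z e^{-\beta H_N(z)}\mathsf w(z)},$$
with sums over critical points. For a non-pure mixture, the *ensemble at energy $u$* is this law conditioned on $H_N(z)=Nu$.

Before the Kac–Rice weighting, $W$ is a GOE matrix with off-diagonal variance $1/N$, and $t\sim N(t_0,\vartheta/N)$ is independent of it (see Appendix A). The parameters are
$$(t_0,\vartheta)=\Big(-\frac{\beta\xi_1}{\sqrt{\xi_2}},\ \frac{\xi_1+\xi_2}{\xi_2}\Big)\ \text{ (canonical)},\qquad (t_0,\vartheta)=\Big(\frac{\xi_1u}{\sqrt{\xi_2}},\ \frac{v^2}{\xi_2}\Big)\ \text{ (energy $u$)}.$$
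The weighted Kac–Rice formula [AW, Ch. 6] multiplies this law by $|\det Q|\,\mathsf w$. So under $\mathbf P$ the pair $(Q,t)$ has density proportional to
$$\mathbf 1\{\operatorname{ind}Q=k\}\,|\det Q|^r(\alpha_1\cdots\alpha_k)^\nu\exp\Big\{-\frac N4\operatorname{tr}(Q+tI)^2-\frac N{2\vartheta}(t-t_0)^2\Big\}.\tag{1}$$

**Standing assumption.** With $\chi(t)=(t_0-t)/\vartheta$, we assume
$$s:=\chi(-2)-r>0 .$$

The number $s$ is the slope at $t=-2$ of the Kac–Rice exponent with the index constraint removed. At energy $u$, the assumption reads
$$u>-\frac{2\xi_2-rv^2}{\xi_1\sqrt{\xi_2}}.$$
For $r=1$ the right side is the usual threshold energy.

### 2.3. The hard-edge process

Let $S_d$ be a positive definite real $d\times d$ matrix with density proportional to $(\det S)^re^{-\operatorname{tr}S}$. By [RR, Theorem 1], its smallest eigenvalues, multiplied by $d$, converge jointly in law as $d\to\infty$ to a sequence $0<b_1<b_2<\cdots$. We call this the *hard-edge process with exponent $r$*. For $r=1$ and $r=\frac12$, the matrix $2S_d$ is Wishart with $d+3$ and $d+2$ degrees of freedom respectively.

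## 3. Main results

Throughout, $\mathbf P$ is one of the ensembles of Section 2.2, $s>0$, and $N\to\infty$.

**Theorem 1 (Shift and unstable eigenvalues).** *In $\mathbf P$-probability,*
$$\sqrt N\,(t+2)\to\sqrt{8s},\qquad \sqrt N\,\alpha_j\to\sqrt{2s}\quad(j\le k).$$

**Theorem 2 (Hard edge).** *Let $(b_i)$ be the hard-edge process with exponent $r$. Jointly, in the sense of finite-dimensional distributions,*
$$(sN\lambda_{k+i})_{i\ge1}\Rightarrow(b_i)_{i\ge1},\qquad \frac1N\operatorname{tr}Q^{-1}\Rightarrow1+s\sum_{i\ge1}\frac1{b_i}.$$
*For a uniformly random unit tangent vector $\mathbf e$, one has $\langle \mathbf e,Q^{-1}\mathbf e\rangle\Rightarrow1+s/\mathsf G$, where $\mathsf G$ has the $\mathrm{Gamma}(r+1,1)$ law.*

The *barrier* $\Delta(z)$ of a local minimum $z$ is the infimum of $\max H_N-H_N(z)$ over paths from $z$ to a point of lower energy.

Let $\mathcal T$ be a centered Gaussian cubic form on finitely supported real sequences, independent of $(b_i)$, with
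$$\mathbb E\,\mathcal T(x)\mathcal T(x')=\frac{\xi_3}6\langle x,x'\rangle^3+\frac w4|x|^2|x'|^2\langle x,x'\rangle .$$
Define
$$V(x)=\frac{\sqrt{\xi_2}}{2s}\sum_ib_ix_i^2+\mathcal T(x)-\kappa|x|^4,\qquad \kappa=\frac{ws}{8\sqrt{\xi_2}} .$$

**Theorem 3 (Barrier of a local minimum).** *Take the counting weight with $k=0$.*

*(i) One has*
$$N\Delta(z)\Rightarrow\Delta_\infty:=\inf_{x\ne0}\,\sup_{\rho>0}V(\rho x),$$
*and $0<\Delta_\infty<\infty$ almost surely.*

*(ii) If $\xi$ is not pure, there is $\delta>0$ such that the following holds with $\mathbf P$-probability tending to one. Some path leads from $z$ to a point of energy at most $H_N(z)-\delta N$, and along it*
$$H_N\le H_N(z)+\frac{\xi_2(N\lambda_1)^2}{4\kappa N}=H_N(z)+O_{\mathbf P}(1/N).$$

**Corollary 4 (All local minima).** *For the canonical counting ensemble with $k=0$ and $\beta=0$, the standing assumption always holds, with $s=(\xi_2-\xi_1)/(\xi_2+\xi_1)$. For $x\ge0$,*
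$$\mathbf P(sN\lambda_1>x)\to e^{-x}\sum_{j\ge0}\frac{(2x)^j}{j!\,(j+1)!}.$$
*In the pure $p$-spin model, $s=(p-2)/p$ and*
$$H_N(z)=-2N\sqrt{\frac{p-1}p}+(1+o_{\mathbf P}(1))\frac{\sqrt{8(p-1)(p-2)N}}p .$$

*Proof.* The value of $s$ follows from Section 2.2. The energy follows from Theorem 1 and Euler's identity $\langle z,\nabla H_N(z)\rangle=pH_N(z)$.

The law of $b_1$ is classical [Fo], and can be derived as follows. Translating the matrix gives
$$\mathbb P(S_d\succ yI)=e^{-dy}\,\frac{\mathbb E\det(S'+yI)}{\mathbb E\det S'},$$
where $2S'$ is Wishart with $d+1$ degrees of freedom. Expansion in principal minors shows that the ratio is $\sum_j\binom dj(2y)^j/(j+1)!$. Put $y=x/d$ and let $d\to\infty$. ∎

**Corollary 5 (The conductance exponent).** *Let $\xi$ be a non-pure mixture as in [BK]. Let $u<0$ satisfy $s>0$ for the Eyring–Kramers weight. Then the annealed exponent of that weight at energy $u$ is at most*
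$$\Xi^{\rm EK}_{1,\xi}(u)-\frac{s^2}{2/\vartheta-1/2},$$
*where $\Xi^{\rm EK}_{1,\xi}$ is the exponent defined in [BK].*

*Proof.* By Theorem 1, any fixed neighborhood of $t=-2$ carries almost all of the expected weight. The fixed-shift upper bound in the half-determinant lemma of [BK] therefore bounds the exponent by the value at $t=-2$ of the function whose supremum is $\Xi^{\rm EK}_{1,\xi}(u)$.

On $[-2,2]$ this function is $-(t-t_0)^2/(2\vartheta)+t^2/8$ plus a constant. It has slope $s$ at $-2$ and second derivative $\frac14-\frac1\vartheta<0$. Its vertex lies in $(-2,0)$, and the value there exceeds the value at $-2$ by the stated amount. ∎

### 3.1. Reading the theorems

**Two scales.** The stable eigenvalues begin at order $N^{-1}$ and the unstable ones sit at order $N^{-1/2}$. Neither is the Tracy–Widom scale $N^{-2/3}$. The lowest modes contribute at order one to $N^{-1}\operatorname{tr}Q^{-1}$, so this susceptibility stays random in the limit.

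**The example of [BK].** For $\xi=0.9x^4+0.1x^{12}$ at $u=-E_1\approx-1.86935$, one has $\vartheta=0.24$ and $s\approx0.2017$. Corollary 5 lowers the bound on the exponent from $-1.0409$ to $-1.0461$. This is below the value $-\frac14\log\xi_2-\frac14\approx-1.0445$ that the example led [BK] to withdraw. The example thus concerns the unconstrained supremum, and the actual saddle sum satisfies the withdrawn bound.

## 4. The pinned shift: proof of Theorem 1

Sections 4 and 5 use only (1), and apply to any fixed $k\ge0$, $r>0$ and $\nu\ge0$ with $s>0$.

The joint density of $(\lambda,t)$ is proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)\prod_i|\lambda_i|^{r+\nu\mathbf 1_{i\le k}}\exp\Big\{-\frac N4\sum_i(\lambda_i+t)^2-\frac N{2\vartheta}(t-t_0)^2\Big\}$$
on the convex set $\lambda_1<\dots<\lambda_k<0<\lambda_{k+1}<\dots<\lambda_n$. It is log-concave and vanishes on the boundary. By Prékopa's theorem its marginals are log-concave.

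Write $\mathbb E_t$ for expectation given $t$. The Brascamp–Lieb inequality [BL] gives
$$\operatorname{Var}_tF\le\frac2N\,\mathbb E_t|\nabla_\lambda F|^2.\tag{2}$$
Set
$$m(y)=\frac1N\sum_i\frac1{\lambda_i+y},\qquad m^+(y)=\frac1N\sum_{i>k}\frac1{\lambda_i+y},\qquad \tau_N(t)=\frac12\mathbb E_t\operatorname{tr}W .$$

Integrate by parts along the vector field with components $\lambda_i/(\lambda_i+y)$, and divide by $N^2y/2$. This gives the loop equation
$$\mathbb E_t\Big[m^2+(t-y)m+\frac nN+\frac{2rm}{Ny}+\frac1{N^2}\sum_i\frac1{(\lambda_i+y)^2}+\frac{2\nu}{N^2y}\sum_{i\le k}\frac1{\lambda_i+y}\Big]=\frac{2\tau_N(t)}{Ny}.\tag{3}$$
It holds for nonreal $y$, and also for $y>0$ when $k=0$.

**Lemma 6.** *Let $t=-2+\varepsilon_N$ with $\sqrt N\varepsilon_N\to e>0$. Then $\tau_N(t)\to r+e^2/8$. For each $Y>0$,*
$$N^{1/4}\big(m^+(YN^{-1/2})-1\big)\to\frac{e/2-Y}{\sqrt Y}\quad\text{in }L^2 .$$

*Proof.* Write $\varepsilon=\varepsilon_N$, $\tau=\tau_N(t)$, and $\Gamma(y)=\mathbb E_tm(y)+(t-y)/2$.

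For $\eta=|\operatorname{Im}y|$ we have
$$\frac1N\,\mathbb E_t\sum_i|\lambda_i+y|^{-2}=\frac{|\operatorname{Im}\mathbb E_tm|}\eta\le\frac{|\Gamma|}\eta .$$
So (2) gives $\operatorname{Var}_tm\le2|\Gamma|/(N^2\eta^3)$. Completing the square in (3) yields
$$\Gamma^2=(y-\varepsilon)\Big(1+\frac{y-\varepsilon}4\Big)+\frac{2(\tau-r)}{Ny}+\mathcal E,\tag{4}$$
where
$$|\mathcal E|\le C\Big(\frac1N+\frac{|\Gamma|+|y-\varepsilon|}{N\eta}+\frac{|\Gamma|}{N^2\eta^3}+\frac1{N^2\eta^2}\Big).$$

*Rescaling.* Taking $y=i$ shows that $|\tau|\le CN$. Hence
$$\ell=N^{-1/2}\max\{1,|\tau-r|^{1/2}\}$$
is bounded. Pass to a subsequence on which
$$\ell\to\ell_\infty,\qquad \varepsilon/\ell\to e'\ge0,\qquad (\tau-r)/(N\ell^2)\to\theta\in[-1,1].$$
If $e'=0$, then $\sqrt N\ell\to\infty$, and so $|\theta|=1$.

Put $M_N(Y)=\ell^{-1/2}\Gamma(\ell Y)$. Since $\ell\ge N^{-1/2}$, equation (4) gives, locally uniformly off the real axis,
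$$M_N^2=\Pi(Y)+o(1)(1+|M_N|),\qquad \Pi(Y)=(Y-e')\Big(1+\frac{\ell_\infty Y}4\Big)+\frac{2\theta}Y .$$
In particular $M_N$ is locally bounded there.

*Extension to the positive axis.* Define $M_N^+$ in the same way with $m^+$ in place of $m$. Then
$$|M_N-M_N^+|\le\frac{k}{N\ell^{3/2}|\operatorname{Im}Y|}\to0 .$$
The function $M_N^+$ is a real constant, minus $\sqrt\ell\,Y/2$, plus $\int(x+Y)^{-1}d\rho_N(x)$ for a positive measure $\rho_N$ on $[0,\infty)$. Its boundedness at $Y=i$ bounds $\int(1+x^2)^{-1}d\rho_N$. It is therefore locally bounded on $\mathbb C\setminus(-\infty,0]$.

By Montel's theorem, a subsequence converges on this domain to an analytic function $M$. We have $M^2=\Pi$, and $M$ is real and nonincreasing on $(0,\infty)$.

*Identification.* Since $\Pi\ge0$ near $0^+$, we must have $\theta>0$. Thus $\Pi\to\infty$ at both ends of $(0,\infty)$. By monotonicity, $M$ decreases from $+\infty$ to $-\infty$, so $\Pi=M^2$ has a double zero in $(0,\infty)$.

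This is impossible if $e'=0$. Hence $\sqrt N\ell$ is bounded, and we may repeat the argument with $\ell=N^{-1/2}$, $e'=e$ and $\theta=\lim(\tau-r)$. Now $Y\Pi(Y)=Y^2-eY+2\theta$ has a double root. Therefore
$$\theta=e^2/8,\qquad M(Y)=\frac{e/2-Y}{\sqrt Y}.$$
The limit does not depend on the subsequence.

Finally, at $y=YN^{-1/2}$, Cauchy's estimate gives $|\partial_y\mathbb E_tm^+|=O(N^{1/4})$. By (2),
$$\operatorname{Var}_tm^+(y)\le\frac{2|\partial_y\mathbb E_tm^+|}{N^2y^2}=O(N^{-3/4}).$$
This upgrades convergence of the mean to convergence in $L^2$. ∎

*Proof of Theorem 1.* The marginal density of $t$ is log-concave, with logarithmic derivative $N(\chi(t)-\tau_N(t))$. At $t=-2+eN^{-1/2}$, Lemma 6 shows that this derivative is $N(s-e^2/8+o(1))$.

Fix $0<e_1<\sqrt{8s}<e_2$. The derivative is then at least $cN$ to the left of $-2+e_1N^{-1/2}$, and at most $-cN$ to the right of $-2+e_2N^{-1/2}$. This proves the first assertion, and also $\mathbf E|t+2|\to0$.

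Now condition on $t$ and on the positive eigenvalues. The variables $Y_j=\sqrt N\alpha_j$ have density proportional to
$$\prod_{i<j}|Y_i-Y_j|\prod_jY_j^{r+\nu}e^{N^{1/4}\Phi_N(Y_j)},$$
where
$$\Phi_N'(Y)=N^{1/4}\Big(m^+(YN^{-1/2})+\frac{t-YN^{-1/2}}2\Big).$$
The function $\Phi_N$ is concave. By Lemma 6 and the first assertion, $\Phi_N'(Y)\to(\sqrt{2s}-Y)/\sqrt Y$ in probability for each $Y>0$. The prefactor does not depend on $N$ and grows polynomially. Laplace's method gives $Y_j\to\sqrt{2s}$. ∎

**Lemma 7 (Moment bounds).**

*(a) $\mathbf E\,\alpha_j^{-1}=O(\sqrt N)$ for $j\le k$.*

*(b) $\mathbf E\,m^+(0)\to1+s/r$.*

*(c) Suppose $k=0$ and $\sqrt N(t+2)$ lies in a fixed compact subset of $(0,\infty)$. Then, for $0<y\le1$,*
$$\mathbb E_t(m(y)-1)^2\le C\Big(y+\frac1{Ny}\Big).$$

*Proof.* (a) It suffices to treat the smallest value $\alpha_k$. By Prékopa's theorem its density is $\alpha^r\psi(\alpha)$ with $\psi$ log-concave. Put $a=\frac14\sqrt{2s/N}$.

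If $\psi$ were not nondecreasing on $(0,2a]$, it would be nonincreasing on $[2a,\infty)$. Then $\mathbf P(\alpha_k\in[3a,5a])\le C\,\mathbf P(\alpha_k\in[2a,3a])$, which contradicts Theorem 1 for large $N$.

So $\psi$ is nondecreasing on $(0,2a]$. Integrating over $[a,2a]$ gives $a^{r+1}\psi(a)\le1$. Hence
$$\mathbf E\alpha_k^{-1}\le a^{-1}+\psi(a)a^r/r\le(1+1/r)/a .$$

(b) Integration by parts in $t$, with $Q$ fixed, gives for bounded $F$
$$\mathbf E\big[\tfrac12\operatorname{tr}W\,F(Q)\big]=\mathbf E[\chi(t)F(Q)].\tag{5}$$
Translating all eigenvalues and using (5) with $F=1$ gives
$$\mathbf E\sum_i\frac{r+\nu\mathbf 1_{i\le k}}{\lambda_i}=N\,\mathbf E\chi(t).$$
Now use (a) and $\mathbf E\chi(t)\to r+s$.

(c) The first three terms in (3) equal $(m-1)^2+(t+2-y)m-1/N$. Dropping nonnegative terms gives
$$\mathbb E_t(m-1)^2\le y\,\mathbb E_tm+\frac1N+\frac{2\tau_N(t)}{Ny}.$$
Here $\tau_N(t)$ is bounded by Lemma 6, and $ym\le y+\frac12y^2+\frac12(m-1)^2$. ∎

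## 5. Corners of the inverse Hessian: proof of Theorem 2

**Lemma 8.** *Fix $d$, and let $g$ be an independent $n\times d$ standard Gaussian matrix. Then*
$$R:=\frac1Ng^{\mathsf T}Q^{-1}g\ \Rightarrow\ I+sS_d^{-1}.$$

*Proof.* Lemma 7 bounds $\mathbf E\,N^{-1}\operatorname{tr}|Q|^{-1}$, so $R$ is tight. Fix a symmetric $d\times d$ matrix $X$ and a smooth compactly supported function $f$ on symmetric $d\times d$ matrices.

*The Stein identity.* Integrate by parts in $Q$ along the direction $gXg^{\mathsf T}/N$. The derivative of $R$ in this direction is $-RXR$. There is no boundary term, because (1) vanishes where $\det Q=0$. We obtain
$$\mathbf E\Big[-Df(R)[RXR]+\Big(r\operatorname{tr}XR-\tfrac12\operatorname{tr}(Xg^{\mathsf T}Wg)\Big)f(R)\Big]=O(N^{-1/2}).$$
The error comes from the factor $(\alpha_1\cdots\alpha_k)^\nu$ and is bounded using Lemma 7(a).

Next integrate by parts in $g$. Put $K=g^{\mathsf T}g/N$. Since $WQ^{-1}=I+tQ^{-1}$,
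$$\mathbf E\big[\operatorname{tr}(Xg^{\mathsf T}Wg)f(R)\big]=\mathbf E\Big[\operatorname{tr}W\operatorname{tr}X\,f(R)+Df(R)\big[X(K+tR)+(K+tR)X\big]\Big].$$
By (5), we may replace $\frac12\operatorname{tr}W$ by $\chi(t)$.

We have $K\to I$ and $t\to-2$ in $L^1$, and
$$RXR+X-XR-RX=(R-I)X(R-I).$$
Hence every subsequential limit $A$ of $R-I$ satisfies
$$\mathbb E\Big[Df(A)[AXA]+\big(s\operatorname{tr}X-r\operatorname{tr}XA\big)f(A)\Big]=0\tag{6}$$
for all such $f$ and $X$.

*The limit is invertible.* Let $(E_\mu)$ be an orthonormal basis of the symmetric matrices. For $\eta>0$ put
$$X_\eta=i\eta(i\eta+A)^{-1},\qquad U=A(i\eta+A)^{-1}.$$
Apply (6) with $X=E_\mu$ and test function $f(A)\operatorname{tr}(E_\mu X_\eta)$, and sum over $\mu$. We have
$$\|U\|\le1,\qquad X_\eta A=i\eta U,\qquad DX_\eta[AE_\mu A]=-i\eta\,UE_\mu U .$$
So every term is $O(\eta)$ except $s\,f(A)\operatorname{tr}X_\eta$. Letting $\eta\downarrow0$ gives $s\,\mathbb E[f(A)\dim\ker A]=0$. Thus $A$ is almost surely invertible.

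*Identification.* In the coordinate $S=A^{-1}$, the vector field $AXA$ is the constant field $-X$. Equation (6) therefore says that the law of $S$, divided by $|\det S|^re^{-s\operatorname{tr}S}$, has zero distributional gradient on the invertible matrices. On each connected component, this law is a multiple of $|\det S|^re^{-s\operatorname{tr}S}dS$.

That measure is infinite on every component except the positive definite one. Hence $sS$ has the law of $S_d$. ∎

*Proof of Theorem 2.* The last assertion is the case $d=1$ of Lemma 8.

Put $y_i=1/(N\lambda_{k+i})$ and $\Sigma=\sum_iy_i=m^+(0)$. By Lemma 7(b), the family $(\Sigma,y_1,y_2,\dots)$ is tight. Take a subsequential limit, denoted by the same letters, and put $y_0=\Sigma-\sum_{i\ge1}y_i\ge0$.

In the eigenbasis of $Q$,
$$R=\sum_iy_ig_ig_i^{\mathsf T}+o_{\mathbf P}(1),$$
where the $g_i\in\mathbb R^d$ are independent standard Gaussian vectors. The error comes from the negative eigenvalues. Since $\sum_{i>L}y_i^2\le\Sigma^2/L$, the terms with $i>L$ can be replaced by their conditional mean when $L$ is large. Lemma 8 thus gives
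$$R_d:=y_0I+\sum_{i\ge1}y_ig_ig_i^{\mathsf T}\ \overset{\rm law}=\ I+sS_d^{-1}\qquad\text{for every }d.\tag{7}$$

Now let $d\to\infty$. Any fixed number of the vectors $g_i/\sqrt d$ become orthonormal. The trace of $d^{-1}\sum_{i>L}y_ig_ig_i^{\mathsf T}$ has conditional mean $\sum_{i>L}y_i$. Hence the largest eigenvalues of $(R_d-I)/d$ converge in probability to $y_1,y_2,\dots$. Also $d^{-1}\operatorname{tr}R_d\to\Sigma$.

Consequently (7) determines the joint law of $(y_0,y_1,\dots)$, and $(y_i)_{i\ge1}$ has the law of $(s/b_i)_{i\geq1}$.

It remains to show that $y_0=1$. The law in (7) does not depend on $k$, so we may take $k=0$. For fixed $L$,
$$m(L/N)\Rightarrow y_0+\sum_{i\ge1}\frac{y_i}{1+Ly_i}.$$
By Theorem 1, Lemma 7(c) and Fatou's lemma, the right side is within $CL^{-1/2}$ of $1$ in $L^2$. Letting $L\to\infty$ gives $y_0=1$. ∎

## 6. The barrier: proof of Theorem 3

Take $k=0$ and $r=1$. Let $f(y)$ be $H_N/N$ at the point $\sqrt{1-|y|^2}\,z+\sqrt N\,y$, for $y\perp z$. We use coordinates in the eigenbasis of $Q$. Put
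$$\varsigma=\frac{2\xi_3+w}4,\qquad c_4=\frac{2\xi_3+w-ws}{8\sqrt{\xi_2}},\qquad\text{so that}\qquad c_4-\frac{\varsigma}{2\sqrt{\xi_2}}=-\kappa .\tag{8}$$

The following lemma is proved in Appendix A.

**Lemma 9.** *With $\mathbf P$-probability tending to one, $\|Q\|\le C$. Condition on $(Q,t)$ along a sequence with $\|Q\|\le C$, $t\to-2$, and $\lambda_L\to0$ for each fixed $L$. Then*
$$f(y)=f(0)+\frac{\sqrt{\xi_2}}2\langle y,Qy\rangle+P_3(y)+P_4(y)+O(|y|^5),\qquad|y|\le\tfrac12,$$
*where $P_j$ is a form of degree $j$, and:*

*(a) $\sqrt NP_3$ has the law of $\mathcal T$ restricted to $\mathbb R^n$;*

*(b) with probability tending to one, the operator norms of $P_3$ and $P_4$ and the constant in the remainder are at most $C'$;*

*(c) on the first $L$ coordinates, $P_4(x)\to c_4|x|^4$ in probability, uniformly on bounded sets.*

### 6.1. Reduction to the lowest modes

Set $a_i=N\sqrt{\xi_2}\lambda_i$. By Theorems 1 and 2 and Skorokhod's representation, we may condition on a sequence as in Lemma 9 for which
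$$a_i\to a_i^\infty=\frac{\sqrt{\xi_2}\,b_i}s,\qquad \sum_i\frac1{a_i}\to\frac1{\sqrt{\xi_2}}+\sum_i\frac1{a_i^\infty}<\infty.\tag{9}$$
We realize $\sqrt NP_3$ as the restriction of a single copy of $\mathcal T$. Let $T$ be its symmetric trilinear form, and write $\|x\|_*^2=\sum a_ix_i^2$. The rescaled energy is
$$F(x):=N^2\big(f(x/\sqrt N)-f(0)\big)=\tfrac12\|x\|_*^2+\mathcal T(x)+P_4(x)+O(N^{-1/2}|x|^5).$$
The barrier of $F$ at the origin is $N\Delta(z)$.

The ellipsoid $\mathcal K=\{\|x\|_*\le1\}$ has bounded Euclidean radius. Its Gaussian width is at most $(\sum a_i^{-1})^{1/2}\le C$. Let $\mathcal K_L\subset\mathcal K$ be the subset on which the first $L$ coordinates vanish. Its radius is at most $CL^{-1/2}$.

We have $\mathbb E\,T(x,x',x'')^2\le C|x|^2|x'|^2|x''|^2$. By the Sudakov–Fernique inequality, the expected supremum of $T$ over a product of three sets is at most $C$ times the sum of the three products of one width and the other two radii. With Gaussian concentration for the last bound, this gives
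$$\mathbb E\sup_{\mathcal K^3}|T|\le C,\qquad \mathbb E\sup_{\mathcal K\times\mathcal K_L^2}|T|\le\frac C{\sqrt L},\qquad \mathbb E\sup_{x\in\mathcal K}T(x,x,\mathbf e_i)^2\le C,\tag{10}$$
where $\mathbf e_i$ is the $i$th coordinate vector.

Split $x=x'+x''$, with $x'$ in the first $L$ coordinates and $x''$ in the others. For $i>L$, the quadratic forms
$$B_i(x')=3T(x',x',\mathbf e_i)$$
are independent and identically distributed, with variance $\varsigma|x'|^4$. Define $\phi(x')=-(B_i(x')/a_i)_{i>L}$.

Below, $\bar o(1)$ denotes an error that tends to zero in probability when first $N\to\infty$ and then $L\to\infty$.

**Lemma 10.** *For fixed $M$, uniformly on $\|x\|_*\le M$,*
$$\|\phi(x')\|_*^2=\frac{\varsigma}{\sqrt{\xi_2}}|x'|^4+\bar o(1),\qquad F(x)=V(x')+\tfrac12\|x''-\phi(x')\|_*^2+\bar o(1).$$

*Proof.* We have $\|\phi(x')\|_*^2=\sum_{i>L}B_i(x')^2/a_i$. Split this sum at some $L'>L$.

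By (10), the part with $i\le L'$ has expected supremum at most $CM^4\sum_{L<i\le L'}a_i^{-1}$. As $N\to\infty$, this bound is eventually small for large $L$, uniformly in $L'$.

The part with $i>L'$ is a quartic form in $L$ variables. Its coefficients have variance at most $C_L\sum_{i>L'}a_i^{-2}\le C_L'/L'$. Its mean is $\varsigma|x'|^4\sum_{i>L'}a_i^{-1}$. Use (9), and let $N\to\infty$, then $L'\to\infty$, then $L\to\infty$. This proves the first formula.

By (10), the terms of $\mathcal T(x)$ of degree at least two in $x''$ are $\bar o(1)$. Since $|x''|\le CML^{-1/2}$, Lemma 9 gives $P_4(x)=c_4|x'|^4+\bar o(1)$. The remaining terms involving $x''$ are
$$\tfrac12\|x''\|_*^2+\sum_{i>L}B_i(x')x_i=\tfrac12\|x''-\phi(x')\|_*^2-\tfrac12\|\phi(x')\|_*^2 .$$
The second formula follows from the first, together with (8) and (9). ∎

### 6.2. The limit law

*The limit is positive and finite.* The first bound in (10) also holds for the weights $a_i^\infty$. Hence $V$ is bounded below by a positive constant on a small sphere of the corresponding norm, and $\Delta_\infty>0$.

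Almost surely $\mathcal T(\mathbf e_1)\ne0$. So $V$ is bounded above on one of the two rays through $\pm\mathbf e_1$, and $\Delta_\infty<\infty$.

*Upper bound.* Fix $\varepsilon>0$. Choose a finitely supported $x^\star$ with
$$\sup_{\rho>0}V(\rho x^\star)\le\Delta_\infty+\varepsilon,\qquad V(x^\star)\le-1 .$$
This is possible because $V$ tends to $-\infty$ on any ray where it is bounded above.

Consider the path $\rho x^\star+\phi(\rho x^\star)$ for $0\le\rho\le1$. With probability as close to one as we wish, it lies in $\{\|x\|_*\le M\}$ and $x^\star$ is supported in the first $L$ coordinates, provided $M$ and then $L$ are large. By Lemma 10, the path ends where $F<0$ and stays below $\Delta_\infty+2\varepsilon$.

*Lower bound.* For $x'\ne0$, the function $G(\rho)=V(\rho x')$ has the form $\frac12A\rho^2+B\rho^3-D\rho^4$, with $A=\sum_{i\le L}a_i^\infty x_i^2>0$ and $D\ge0$. Since $G'(\rho)/\rho$ is concave and positive at $0$, any positive critical point of $G$ is its global maximum on $(0,\infty)$.

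Let
$$\mathcal U=\{0\}\cup\{x':G'(1)>0\},$$
an open subset of $\mathbb R^L$. On $\partial\mathcal U$ we have $V\ge\Delta_\infty$. On $\overline{\mathcal U}$ we have $V\ge A/6$, because $3G(1)-G'(1)=A/2+D$.

Take a path from $0$ along which $F\le\Delta_\infty-\varepsilon$. Follow it until it first leaves $\{x'\in\mathcal U,\ \|x\|_*<M\}$. Up to that time, Lemma 10 excludes $x'\in\partial\mathcal U$ and gives
$$F(x)\ge\tfrac16\|x'\|_*^2+\tfrac12\|x''-\phi(x')\|_*^2-\bar o(1).\tag{11}$$
Together with the first formula of Lemma 10, this bounds $\|x\|_*$ in terms of $\Delta_\infty$, independently of $M$. For large $M$ the path therefore never leaves the set, except on an event of arbitrarily small probability.

If $F(x)<0$ at a point of the path, then (11) forces $\|x\|_*=\bar o(1)$. But (10) and Lemma 9(b) give
$$F(x)\ge\tfrac12\|x\|_*^2-O_{\mathbf P}(1)\|x\|_*^3\qquad\text{on }\mathcal K,$$
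which is nonnegative at such points. So the path cannot reach lower energy. This proves Theorem 3(i). ∎

### 6.3. Extensive descent

Assume $w>0$, so that $\kappa>0$. Choose $\mathbf v=\pm\mathbf e_1$ with $P_3(\mathbf v)\le0$. Let $\mathbf b$ be the projection of $\nabla P_3(\mathbf v)$ onto $\mathbf v^\perp$. It does not depend on the choice of sign, and its coordinates are independent $N(0,\varsigma/N)$ variables.

For fixed $\eta\in(0,1)$, put
$$\mathbf q=-\xi_2^{-1/2}(Q+\eta)^{-1}\mathbf b .$$
By Lemma 9, with probability tending to one,
$$f(\rho\mathbf v+\rho^2\mathbf q)-f(0)\le\frac{\sqrt{\xi_2}\lambda_1}2\rho^2+c_\eta\rho^4+C_\eta\rho^5$$
for all $\rho\geq0$ below a constant depending on $\eta$. Here
$$c_\eta=P_4(\mathbf v)+\langle\mathbf b,\mathbf q\rangle+\frac{\sqrt{\xi_2}}2\langle\mathbf q,Q\mathbf q\rangle\le c_4-\frac{\varsigma\,m(\eta)}{2\sqrt{\xi_2}}+o_{\mathbf P}(1).$$

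Lemma 7(c) and (2) give $|m(\eta)-1|\le C\sqrt\eta$ with probability tending to one. By (8), we can fix $\eta$ so small that $c_\eta\le-\kappa/2$. There is then a constant $\rho_0>0$ such that, for $0\le\rho\le\rho_0$,
$$f(\rho\mathbf v+\rho^2\mathbf q)-f(0)\le\frac{\sqrt{\xi_2}\lambda_1}2\rho^2-\frac\kappa4\rho^4 .$$
The right side is at most $\xi_2\lambda_1^2/(4\kappa)$. At $\rho=\rho_0$ it is at most $-\kappa\rho_0^4/8$ with probability tending to one, since $\lambda_1\to0$. Multiplying by $N$ proves Theorem 3(ii). ∎

## 7. Discussion and limitations

**Annealed and quenched statements.** The ensemble $\mathbf P$ is a ratio of expectations, and these may be dominated by rare samples. Suppose that, in a canonical ensemble, the total weight divided by its mean stays bounded away from zero in probability. Then Markov's inequality transfers Theorem 1, Theorem 3(ii), and the orders of magnitude in Theorems 2 and 3(i) to most critical points of a typical sample. We do not prove such a lower bound.

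**Scope.** The argument uses $s>0$ both to locate the shift and to solve the Stein identity. It says nothing about the transition at $s=0$. Theorem 3 concerns energy barriers around typical minima. It gives no bound on the spectral gap, which may be governed by much rarer wells.

## Appendix A. Taylor coefficients on the sphere

Let $h(x)=H_N(\sqrt Nx)/N$. Fix a unit vector $\mathbf n$, and expand in $y\perp\mathbf n$:
$$h(\rho\mathbf n+y)=\sum_jh_j(\rho)[y],$$
where $h_j(\rho)$ is a form of degree $j$. Expanding the covariance shows that different degrees are independent, and that
$$\mathbb E\,h_j(\rho)[y]\,h_j(\rho')[y']=\frac{\xi^{(j)}(\rho\rho')}{N\,j!}\langle y,y'\rangle^j.\tag{12}$$
Write $h_j,h_j',h_j''$ for the value and the $\rho$-derivatives at $\rho=1$.

The energy density is $h_0$, and $\mathbf n$ is critical exactly when $h_1=0$. Moreover,
$$h_0'=\sqrt{\xi_2}\,t,\qquad 2h_2[y]=\sqrt{\xi_2}\langle y,Wy\rangle .$$
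The pair $(h_0,h_0')$ has variances $1/N$ and $(\xi_1+\xi_2)/N$, and covariance $\xi_1/N$. Tilting by $e^{-\beta Nh_0}$, or conditioning on $h_0=u$, gives the parameters $(t_0,\vartheta)$ of Section 2.2.

*Proof of Lemma 9.* Given $t$, the density (1) with $k=0$ is $N/2$-strongly log-concave on the cone of positive definite matrices. So for each unit vector $\mathbf u$, the variable $\langle\mathbf u,Q\mathbf u\rangle$ is sub-Gaussian with variance proxy $2/N$. Its mean is $2\tau_N(t)/n-t$. Theorem 1, Lemma 6 and a union bound over a $\frac14$-net give $\|Q\|\le C$.

Substituting $\rho=\sqrt{1-|y|^2}$ gives the stated expansion, with
$$P_3(y)=h_3[y]-\tfrac12|y|^2h_1'[y],$$
$$P_4(y)=h_4[y]-\tfrac12|y|^2h_2'[y]+\tfrac18(h_0''-h_0')|y|^4 .$$

(a) By (12), given $h_1=0$, the vector $h_1'$ has independent $N(0,w/N)$ coordinates. Both $h_1'$ and $h_3$ are independent of $(h_0,h_0',h_2)$, and their laws are rotation invariant. This gives the law of $P_3$.

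(b) Write $h$ as its regression on $(h_0,h_0',h_1,h_2)$ plus an independent remainder. The law of the remainder is unchanged under $\mathbf P$.

On the unit ball, the derivatives of the regression are bounded by $C(|h_0|+|h_0'|+|h_1|+\|W\|)$. Under the original law, the usual net bound for Gaussian tensors bounds the derivatives of $h$ of order at most five, with probability tending to one. It therefore bounds those of the remainder too.

Under $\mathbf P$ and given $(Q,t)$, the variable $h_0$ is either fixed or Gaussian with bounded mean and variance $O(1/N)$. This proves (b).

(c) Let $x$ be a unit vector in the first $L$ coordinates. By (12),
$$h_4[x]\to0,\qquad h_2'[x]-\frac{\xi_3}{\xi_2}h_2[x]\to0$$
in probability. Also $h_2[x]=\frac12\sqrt{\xi_2}\,(t+\langle x,Qx\rangle)\to-\sqrt{\xi_2}$.

The variable $Z=h_0''-(\xi_2/\xi_1)h_0'$ is uncorrelated with $h_0$ and has covariance $w/N$ with $h_0'$. In either ensemble, its conditional mean given $t$ is therefore $-w\chi(t)/\sqrt{\xi_2}$, and its conditional variance is $O(1/N)$.

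Now use $\xi_2/\xi_1-1=(\xi_3-w)/\xi_2$, $h_0'\to-2\sqrt{\xi_2}$, and $\chi(t)\to1+s$. We obtain
$$8\sqrt{\xi_2}\,P_4(x)\to4\xi_3-2(\xi_3-w)-w(1+s)=2\xi_3+w-ws .$$
Quartic forms in $L$ variables make up a finite-dimensional space, so the convergence is uniform on bounded sets. ∎
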